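# The Price of Mixing in Active Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active exploration, an agent moves through a Markov decision process (MDP) for $n$ steps in order to estimate the mean value of every state. The asymptotically optimal policy may mix arbitrarily slowly, so the best stationary policy for a finite budget must give up some asymptotic accuracy. We determine this trade-off in every communicating MDP. With $S$ states and diameter $D$, the relative cost of mixing is $2K/n$, up to $6SD/n$ and lower-order terms, where $K$ is the Kemeny constant of the policy. It follows that the optimal excess loss is $O(n^{-1})$, $\Theta(n^{-2/3})$ or $\Theta(n^{-1/2})$, and a connectivity test tells which. We then give a convex program whose policy matches the best stationary policy when its budget is $S$ times larger. Unless P = NP, no efficient algorithm does so with a budget $S^{1-\epsilon}$ times larger.

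## 1 Introduction

The *mixing issue* is the conflict between visiting states in the right proportions and reaching those proportions quickly. Tarbouriech and Lazaric (2019) identified it when they introduced active exploration in MDPs. Their finite-budget benchmark is the best stationary policy for $n$ steps. Assuming that every policy is ergodic and reversible, they bound the difference between finite-budget and asymptotic loss through the spectral gap. They then propose a heuristic, FMH, which penalizes small gaps. Its guarantee depends on the smallest gap $\gamma_{\min}$ of any policy.

In this paper we study the benchmark itself. *What price does the best stationary policy pay for mixing, and can it be computed?* An upper bound on the loss cannot answer this, since a policy might have a small loss for reasons that the bound does not see.

We make four contributions: **1)** we show that the finite-budget problem is the asymptotic problem regularized by Kemeny's constant, with a universal coefficient; **2)** we show that there are exactly three regimes, and we determine how slowly optimal policies mix in the two slow ones; **3)** we give a convex program with no tuning parameter and no dependence on $\gamma_{\min}$, which loses at most a factor $S$ in budget, and no factor when all policies are reversible; **4)** we prove that the factor $S$ is essentially optimal among polynomial-time algorithms.

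**Related work.** Later work on active exploration and concave objectives has mostly studied learning with non-stationary policies (Cheung, 2019; Tarbouriech et al., 2020; Mutný et al., 2023; Gu et al., 2026). Cheung (2019) observes that no fixed stationary policy need be asymptotically optimal in a communicating MDP. Mutti et al. (2022) and Santos et al. (2024) study the mismatch between objectives of empirical and of expected frequencies. To our knowledge, the optimum over budget-dependent stationary policies has not been characterized for this loss.

Boyd et al. (2004) optimize the spectral gap of a chain on a graph. Olesker-Taylor and Zanetti (2021) speed up a reversible chain by superimposing a small fixed flow, an idea that we use in our upper bounds. The link between Kemeny's constant and asymptotic variance is classical (see Kemeny and Snell, 1960, and Remark 3 of Borkar and Miclo, 2016). For a prescribed stationary distribution, minimizing this constant over reversible chains is a convex problem (Patel et al., 2015; see also Ghosh et al., 2008). Over all chains, exact minimization encodes Hamiltonicity (Litvak and Ejov, 2009; Borkar and Miclo, 2016). Franssen et al. (2024) give local methods and bound the price of reversibility on Hamiltonian graphs. Our Cor. 1 gives the approximation threshold of this problem.

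## 2 Preliminaries

**Active exploration in MDPs.** The MDP has $S\ge2$ states, finitely many actions at each state, known transitions $p(s'|s,a)$, and initial state $s_1=\bar s$. Observations at $s$ have known variance $\sigma^2(s)$. Let $\tau_y$ be the number of transitions needed to reach $y$, and let $\tau_y^+$ be the first return time.

**Assumption 1.** All variances are positive, and the diameter $D=\max_{x,y}\min_\pi\mathbb E^\pi_x\tau_y$ is finite.

Following Tarbouriech and Lazaric (2019), let $T_n(s)=1+\sum_{t=2}^n\mathbb I\{s_t=s\}$. The normalized mean-squared error of a stationary randomized policy $\pi$ is
$$\mathcal L_n(\pi)=\mathbb E_\pi\,\mathcal L(T_n/n),\qquad \mathcal L(u)=\frac1S\sum_s\frac{\sigma^2(s)}{u(s)}.$$
Policies are stationary unless we say otherwise.

Let $\Lambda$ be the polytope of stationary state-action distributions, and let $\eta_\lambda$ be the state marginal of $\lambda\in\Lambda$. Fix a minimizer $\lambda^\star$ of $\mathcal L(\eta_\lambda)$, with value $\mathcal L^\star$. Its marginal $\eta^\star$ is unique by strict convexity. We work with the relative excess losses
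$$e(u)=\frac{\mathcal L(u)}{\mathcal L^\star}-1,\qquad e_n(\pi)=\frac{\mathcal L_n(\pi)}{\mathcal L^\star}-1,\qquad e_n^\star=\inf_\pi e_n(\pi).$$
Define the reward $r(s)=\sigma^2(s)/(S\mathcal L^\star\eta^\star(s)^2)$. Then $\langle r,\eta^\star\rangle=1$, and every positive vector $u$ satisfies
$$e(u)=1-\langle r,u\rangle+\sum_s r(s)\frac{(u(s)-\eta^\star(s))^2}{u(s)}.\tag{1}$$

The notation $O_*(\cdot)$ hides a universal polynomial in $S$, $D$ and $\sigma_{\max}/\sigma_{\min}$. We write $n_0$ for a large enough polynomial of this kind. Neither depends on any mixing time.

**Technical tools.** The flow of $\lambda\in\Lambda$ is $F_\lambda(x,y)=\sum_a\lambda(x,a)p(y|x,a)$. Both its marginals equal $\eta_\lambda$. A *cut* is a nonempty proper set $U$ of states, and its flow is
$$\Phi_\lambda(U)=\sum_{x\in U,\,y\notin U}F_\lambda(x,y)=\Phi_\lambda(U^c).$$
We call $\lambda$ *connected* if every cut has positive flow. Connected elements correspond to irreducible policies through $\lambda(s,a)=\eta_\pi(s)\pi(a|s)$, and we identify the two.

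For an irreducible policy, let $H=\max_{x,y}\mathbb E_x\tau_y$, and let $C(x,y)=\mathbb E_x\tau_y+\mathbb E_y\tau_x$ be the commute time. *Kemeny's constant* is
$$K_\pi=\frac12\sum_{x,y}\eta_\pi(x)\eta_\pi(y)C(x,y)=\sum_{i=2}^S\frac1{1-\xi_i},$$
where $\xi_2,\dots,\xi_S$ are the eigenvalues of the chain other than $1$. The second equality is the eigentime identity (see Borkar and Miclo, 2016).

We use three standard facts about irreducible chains (Aldous and Fill, 2002, Ch. 2). For $x\ne y$:

- **(F1)** $\mathbb E_x\tau_x^+=1/\eta(x)$.
- **(F2)** $\eta(x)\,\mathbb P_x(\tau_y<\tau_x^+)=1/C(x,y)$.
- **(F3)** A commute from $x$ to $y$ and back makes on average $C(x,y)F(v,w)$ transitions from $v$ to $w$.

Finally, define
$$\mathcal E_\lambda(f)=\tfrac12\sum_{v,w}F_\lambda(v,w)(f(v)-f(w))^2,\qquad \frac1{R_\lambda(x,y)}=\min_{f(x)=0,\ f(y)=1}\mathcal E_\lambda(f),$$
with $R_\lambda(x,x)=0$. This is the effective resistance of the symmetrized flow. It is a metric, it is convex in $\lambda$, and $R_\lambda(x,y)\le2/F_\lambda(x,y)$. If $\lambda\ge t\lambda'$, then $R_\lambda\le R_{\lambda'}/t$. For reversible policies, $R=C$.

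**Proposition 1.** Every irreducible policy satisfies $C\le R\le(S-1)C$. Moreover, $C(x,y)\ge1/\Phi(U)$ whenever $x\in U$ and $y\notin U$.

The inequality $C\le R$ is known (Doyle and Steiner, 2011; Gaudillière and Landim, 2014). The next result adapts the argument of Kiefer and Wolfowitz (1960) for D-optimal designs.

**Proposition 2.** Some $\lambda^\circ\in\Lambda$ satisfies $R_{\lambda^\circ}(x,y)\le2(S-1)D$ for all $x,y$.

**Proposition 3.** The quantities $1/\eta^\star(s)$ and $1/r(s)$ are $O_*(1)$. Every $\lambda\in\Lambda$ satisfies
$$0\le1-\langle r,\eta_\lambda\rangle\le e(\eta_\lambda),\qquad\|\eta_\lambda-\eta^\star\|_2^2=O_*(e(\eta_\lambda)).\tag{2}$$
There is a function $h$ with $|h|\le D/2$ such that, for all $s,a$,
$$\Delta(s,a):=1-r(s)+h(s)-\sum_{s'}p(s'|s,a)h(s')\ge0.\tag{3}$$
In particular, $r\le D+1$.

All proofs are in the appendices.

## 3 The Finite-Budget Case

### 3.1 A Regularized Formulation

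For real $n>0$, define
$$g_n(\pi)=e(\eta_\pi)+\frac{2K_\pi}{n},\qquad g_n^\star=\inf_\pi g_n(\pi),$$
with $g_n(\pi)=\infty$ if $\pi$ is not irreducible.

Consider $\lambda=(\lambda^\star+t\lambda^\circ)/(1+t)$ with $t=\sqrt{2SD/n}$. It satisfies $e(\eta_\lambda)\le t$ and $C\le R_\lambda\le2SD(1+t)/t$. Hence
$$g_n^\star\le\sqrt{8SD/n}+2SD/n.\tag{4}$$

**Theorem 1.** Let $n\ge n_0$. Every policy with $\min\{e_n(\pi),g_n(\pi)\}\le n^{-2/5}$ satisfies $g_n(\pi)=O_*(n^{-1/3})$ and
$$|e_n(\pi)-g_n(\pi)|\le\frac{6SD}{n}+O_*\big(g_n(\pi)^{3/2}\big).$$
Consequently,
$$|e_n^\star-g_n^\star|\le\frac{6SD}n+O_*(n^{-1/4})\,g_n^\star.$$

**Sketch of the proof.** A small loss forces the visit counts to concentrate. A martingale argument then shows that the chain crosses every cut many times, so the policy is irreducible and its hitting times are much smaller than $n$. This justifies a second-order expansion of the loss, whose main correction is
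$$\frac2n\sum_s r(s)\eta(s)\,\mathbb E_\eta\tau_s.$$
The Bellman inequality (3) and (F1) allow us to replace $r$ by $1$ in this sum, which leaves $2K_\pi/n$.

**Remark (the regularizer).** The penalty does not involve the variances, and there is no coefficient to tune. Unlike the spectral gap, it charges every slow mode and is insensitive to periodicity. The bound is two-sided, so a policy cannot have a much smaller loss than $g_n$ predicts.

### 3.2 Three Rates

Consider the polytopes
$$\Lambda^\star=\{\lambda\in\Lambda:\eta_\lambda=\eta^\star\}\ \subseteq\ \Lambda^0=\{\lambda\in\Lambda:\langle r,\eta_\lambda\rangle=1\}.$$
The first consists of the optimal solutions. The second consists of those that are optimal to first order. Set
$$\alpha=\begin{cases}1&\text{if $\Lambda^\star$ contains a connected element,}\\ 2/3&\text{if $\Lambda^0$ does but $\Lambda^\star$ does not,}\\ 1/2&\text{if $\Lambda^0$ does not.}\end{cases}$$

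**Theorem 2.** For every fixed instance, $n^\alpha g_n^\star$ converges to some $c\in(0,\infty)$.

1. If $\alpha=1$, then $c=2\min K_\lambda$ over connected $\lambda\in\Lambda^\star$, and $\limsup_n|ne_n^\star-c|\le6SD$.
2. If $\alpha<1$, then $e_n^\star\sim c\,n^{-\alpha}$. Every sequence of policies with $e_n(\pi_n)\sim e_n^\star$ has $K_{\pi_n}\sim\frac{\alpha c}2\,n^{1-\alpha}$.
3. For fixed dynamics, the variance vectors with $\alpha=2/3$ form a Lebesgue-null set.

**Remark (optimal policies mix slowly).** When $\alpha<1$, mixing accounts asymptotically for exactly a fraction $\alpha$ of the optimal excess loss. The spectral gap satisfies $\gamma_\pi\le(S-1)/K_\pi$, so the gap of an optimal policy is $O(n^{\alpha-1})$.

**Remark (all three cases occur).** Take a path on four states, where the agent must move to a neighbor of its choice. Let the variances be $(1,v,v,1)$, and let $b$ be the flow in each direction on the middle edge. For given $b$, the best asymptotic loss is proportional to $\frac1{1-2b}+\frac v{1+2b}$.

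If $v>1$, the optimal $b$ is positive. If $v\le1$, it is zero, and near the optimum
$$e=2b\,\frac{1-v}{1+v}+4b^2+O(b^3),\qquad K\sim\frac1{4b}.$$
Optimizing over $b$ gives
$$e_n^\star=O(1/n)\ \ (v>1),\qquad e_n^\star\sim3(2n)^{-2/3}\ \ (v=1),\qquad e_n^\star\sim2\sqrt{\tfrac{1-v}{(1+v)\,n}}\ \ (v<1).$$
Every policy here has eigenvalue $-1$, so the spectral-gap penalty is always infinite.

**Remark (ergodic MDPs).** If all policies are ergodic, then $\alpha=1$. Thm. 1 still applies from $n_0$ on, however small $\gamma_{\min}$ is.

## 4 The Computational Issue

**Optimization.** To obtain a convex problem, we replace commute times by resistances and freeze the weights at $\eta^\star$:
$$\min_{\lambda\in\Lambda}\ \bar g_n(\lambda):=e(\eta_\lambda)+\frac1n\sum_{x,y}\eta^\star(x)\eta^\star(y)R_\lambda(x,y).\tag{5}$$
Resistances have a Schur-complement representation (Ghosh et al., 2008), so (5) is a semidefinite program of polynomial size. Its solution is connected and defines a policy $\hat\pi_n$. No projection step is needed, and $\hat\pi_n$ need not be reversible.

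**Theorem 3.** For $n\ge n_0$ there is $\varepsilon_n=O_*(n^{-1/4})$ such that
$$e_n(\hat\pi_n)\le(1+\varepsilon_n)\sqrt{\frac{8SD}n},\qquad e_{Sn}(\hat\pi_{Sn})\le(1+\varepsilon_n)\Big(e_n^\star+\frac{12SD}n\Big).$$
If every irreducible policy is reversible, the second bound holds for $e_n(\hat\pi_n)$ itself.

The proof needs $\eta^\star$ and the minimum of (5) only to inverse-polynomial accuracy. The last statement covers the assumptions under which FMH was analyzed, and it removes the dependence on $\gamma_{\min}$.

**Hardness.** The factor $S$ comes from symmetrizing the flow. It turns out that no efficient method can avoid it.

**Theorem 4.** Fix $\epsilon\in(0,1)$ and $\kappa\ge1$. Suppose that an algorithm receives an instance and a budget $n\ge n_0$, runs in time polynomial in $n$ and the input size, and returns a policy $\pi$ and a budget $n'\in[n,S^{1-\epsilon}n]$ with
$$e_{n'}(\pi)\le\kappa\Big(e_n^\star+\frac{12SD}n\Big).$$
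Then P = NP. This holds even if the algorithm handles only deterministic MDPs.

**Sketch of the proof.** We place $k$ copies of a directed two-disjoint-paths instance in series, as in hardness proofs for long directed paths (Björklund et al., 2004). If disjoint paths exist, the agent's position can record its direction of travel, and a round trip takes a number of moves linear in $k$. Otherwise, a maximum principle shows that every stationary policy needs order $k^2$ moves.

The same construction applies to the design of Markov chains.

**Corollary 1.** Consider minimizing Kemeny's constant over the chains on a given $S$-vertex digraph with a given positive stationary distribution. Convex programming approximates this problem within a factor $S-1$. For every $\epsilon>0$, it is NP-hard to approximate within a factor $S^{1-\epsilon}$.

## 5 Conclusion and Extensions

The best stationary policy for a finite budget trades asymptotic loss against Kemeny's constant. This trade-off has three regimes, and the budget factor needed to match it efficiently is $S^{1-o(1)}$. Some questions remain: *(1)* We have not optimized $n_0$, and its dependence on $\sigma_{\min}$ may be removable. *(2)* When $\alpha=1$, we determine $ne_n^\star$ only up to an additive $6SD$. *(3)* Our lower bounds concern stationary policies, and we assume known variances. It would be useful to analyze (5) as the planning step of a learning algorithm.

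## Appendix A: Proofs of the Propositions

**Proof of Prop. 1.** The function $\psi(v)=\mathbb P_v(\tau_y<\tau_x)$ is harmonic outside $\{x,y\}$, with $\psi(x)=0$ and $\psi(y)=1$. By (F2),
$$\mathcal E(\psi)=\sum_v\eta(v)\psi(v)(\psi-P\psi)(v)=\eta(y)\mathbb P_y(\tau_x<\tau_y^+)=1/C(x,y),$$
where $P$ is the transition matrix. Thus $C\le R$.

Now let $f(x)=0$ and $f(y)=1$. The transitions of each leg of a commute contain a simple path between $x$ and $y$. By Cauchy–Schwarz, the squared increments of $f$ along a leg sum to at least $1/(S-1)$. By (F3), $2C(x,y)\mathcal E(f)\ge2/(S-1)$, so $R\le(S-1)C$.

Finally, a commute leaves $U$ at least once, so (F3) gives $C(x,y)\Phi(U)\ge1$. ∎

**Proof of Prop. 2.** Let $L_\lambda$ be the matrix of $\mathcal E_\lambda$ on the vectors that sum to zero. It is linear in $\lambda$. For connected $\lambda$ it is positive definite, and
$$R_\lambda(v,w)=(\mathbf 1_v-\mathbf 1_w)^{\mathsf T}L_\lambda^{-1}(\mathbf 1_v-\mathbf 1_w).$$
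The uniform policy is irreducible, so $\log\det L_\lambda$ has a connected maximizer $\lambda^\circ$ on $\Lambda$. First-order optimality gives, for every $\lambda\in\Lambda$,
$$\tfrac12\sum_{v,w}F_\lambda(v,w)R_{\lambda^\circ}(v,w)=\operatorname{tr}(L_{\lambda^\circ}^{-1}L_\lambda)\le S-1.$$

Consider a fastest round trip from $x$ to $y$ and back, using one policy for each leg. Its expected length is $d\le2D$. Since the trip ends where it starts, its expected state-action counts divided by $d$ form an element of $\Lambda$. For this element, the triangle inequality shows that the left side above is at least $R_{\lambda^\circ}(x,y)/d$. ∎

**Proof of Prop. 3.** By (F2) and Props. 1 and 2, $\eta_{\lambda^\circ}\ge1/(2SD)$. Hence $\mathcal L^\star\le2SD\sigma_{\max}^2$. Both $\eta^\star(s)$ and $r(s)$ are at least $\sigma_{\min}^2/(S\mathcal L^\star)$, which proves the first claim.

Since $\nabla e(\eta^\star)=-r$, optimality gives $\max_{\Lambda}\langle r,\eta_\lambda\rangle=1$. Together with (1), this proves (2).

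The dual of this linear program provides $h$ satisfying (3). As $r\ge0$, the process $h(s_t)-t$ is a supermartingale under every policy. Optional stopping gives $h(y)-h(x)\le D$ for all $x,y$, and we center $h$. ∎

## Appendix B: Proof of Theorem 1

Fix a policy with transition matrix $P$. Put
$$N(s)=\sum_{t=1}^n\mathbb I\{s_t=s\},\qquad u=T_n/n,$$
so that $nu(s)=N(s)+\mathbb I\{s\ne\bar s\}$ and $1/n\le u\le1$. Let $\Delta_\pi(s)=\sum_a\pi(a|s)\Delta(s,a)$. Then $r=1+h-Ph-\Delta_\pi$, and therefore
$$\langle r,\mathbb EN\rangle=n+h(\bar s)-\mathbb Eh(s_{n+1})-\langle\Delta_\pi,\mathbb EN\rangle.\tag{6}$$

### B.1 Good policies have short hitting times

**Lemma 1.** If $n\ge n_0$ and $\min\{e_n(\pi),g_n(\pi)\}\le n^{-2/5}$, then $\pi$ is irreducible, $\eta_\pi\ge\eta^\star/6$, and $H\le n^{2/3}$.

*Proof.* Suppose first that $g_n(\pi)\le n^{-2/5}$. Then (2) gives $\eta_\pi\ge\eta^\star/2$. Since $K_\pi\ge\eta_\pi(x)\eta_\pi(y)C(x,y)$, we get $H=O_*(K_\pi)=O_*(n^{3/5})$, which suffices.

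Suppose now that $e_n(\pi)\le n^{-2/5}$.

*Step 1 (the counts concentrate).* By (6) and $r\le D+1$, we have $\mathbb E\langle r,u\rangle\le1+3SD/n$. Taking expectations in (1) gives
$$\beta:=\max_s\mathbb E\big(N(s)/n-\eta^\star(s)\big)^2=O_*(n^{-2/5}).$$
For $n\ge n_0$, every state therefore satisfies
$$\mathbb EN(s)\ge n\eta^\star(s)/2,\qquad\mathbb P(N(s)=0)\le0.1,\qquad\operatorname{Var}N(s)\le n^2\beta.$$

*Step 2 (every cut is crossed often).* Fix a cut $U$, and let $q(s)$ be the probability that a step from $s$ crosses it. The expected number of crossings in $n$ transitions is $X=\sum_sq(s)\mathbb EN(s)$. The side not containing $\bar s$ is visited with probability at least $0.9$, so $X\ge0.9$.

If some $q(s)$ exceeds $0.1$, then $X\ge n\eta^\star_{\min}/20$. Otherwise, consider the martingale sum
$$\sum_{t=1}^n\big(\mathbf 1_U(s_{t+1})-P\mathbf 1_U(s_t)\big)=\mathbf 1_U(s_{n+1})-\mathbf 1_U(\bar s)+\sum_{s\in U}q(s)N(s)-\sum_{s\notin U}q(s)N(s).$$
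The left side has variance $\sum_sq(s)(1-q(s))\mathbb EN(s)\ge0.9X$. Bounding the standard deviation of the right side term by term gives
$$\sqrt{0.9X}\le\frac12+n\sqrt\beta\sum_sq(s)\le\frac12+\frac{2\sqrt\beta\,X}{\eta^\star_{\min}}.$$
As $X\ge0.9$, we have $\sqrt{0.9X}-1/2\ge0.4\sqrt X$. Hence $25\beta X\ge(\eta^\star_{\min})^2$. In both cases, $1/X=O_*(n^{-2/5})$.

*Step 3 (from crossings to stationary flows).* Let
$$J(U)=\sum_{x\in U,\,y\notin U}\mathbb EN(x)\,P(x,y).$$
Crossings alternate in direction, so $|J(U)-J(U^c)|\le1$. By Step 2, $J_0=\min_UJ(U)$ satisfies $1/J_0=O_*(n^{-2/5})$, and $J_0\ge S$ for $n\ge n_0$. In particular, the chain is irreducible.

Let $z(s)=n\eta_\pi(s)/\mathbb EN(s)$, with sorted values $z_1\ge\dots\ge z_S$. If $U$ consists of the first $j$ states in this order, then
$$z_jJ(U)\le n\Phi(U)=n\Phi(U^c)\le z_{j+1}J(U^c).$$
So $z_j/z_{j+1}\le1+1/S$. Both $\eta_\pi$ and $\mathbb EN/n$ sum to one, so $z_1\ge1$, and hence $z\ge1/3$. This gives $\eta_\pi\ge\eta^\star/6$ and $\Phi(U)\ge J_0/(3n)$ for every cut.

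The pairs with $F(x,y)\ge J_0/(3nS^2)$ therefore connect all the states. By Prop. 1,
$$H\le\max R\le6S^3n/J_0=O_*(n^{3/5}),$$
which is at most $n^{2/3}$ for $n\ge n_0$. ∎

### B.2 Expansion of the loss

**Lemma 2.** Let $\pi$ be irreducible, with $\eta=\eta_\pi\ge\eta^\star/6$ and $H\le n^{2/3}$. Put $\theta=H/n$. Then
$$|e_n(\pi)-g_n(\pi)|\le\frac{6SD}n+O_*\Big(\theta\sqrt{\theta+e(\eta)}\Big).$$

*Proof.* Note that $H\ge1$ and $e(\eta)\le5$. Write $m(s)=\mathbb E_\eta\tau_s\le H$, so that $K_\pi=\langle\eta,m\rangle$.

*Step 1 (moments of one count).* Fix $s$. Put $\chi=\mathbf 1_s-\eta(s)$ and $f(x)=\eta(s)(m(s)-\mathbb E_x\tau_s)$. By (F1), $f-Pf=\chi$. Also $\langle\eta,f\rangle=0$, and the range of $f$ has length at most $\eta(s)H$. We have
$$N(s)-n\eta(s)=M_n+f(s_1)-f(s_{n+1}),\qquad M_n=\sum_{t=1}^n\big(f(s_{t+1})-Pf(s_t)\big).$$
Taking expectations gives
$$|\mathbb EN(s)-n\eta(s)|\le\eta(s)H.\tag{7}$$

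The same identity, applied to a block of at most $\lceil H\rceil$ steps, shows that $M$ changes by at most $3H$ over the block. There are at most $2n/H$ blocks, so Azuma's inequality gives
$$\mathbb P(|M_n|\ge x)\le2\exp\big(-x^2/(36nH)\big).$$

The conditional variance of an increment of $M$ is
$$P(f^2)-(Pf)^2=\big(P(f^2)-f^2\big)+\big(2f\chi-\chi^2\big).$$
The first part telescopes in expectation. To the second we apply (7) at every state. This yields
$$\mathbb EM_n^2=nv(s)+O(H^2),\qquad v(s):=\langle\eta,2f\chi-\chi^2\rangle=\eta(s)^2(2m(s)+1)-\eta(s).$$
Let $\delta=u-\eta$, so that $\delta(s)=(M_n+O(H))/n$. Then, for each fixed $j$,
$$\mathbb E\delta(s)=O(\theta),\qquad\mathbb E\delta(s)^2=\frac{v(s)}n+O(\theta^{3/2}),\qquad\mathbb E|\delta(s)|^j=O(\theta^{j/2}).$$

*Step 2 (Taylor expansion).* At each state,
$$\frac1u=\frac1\eta-\frac\delta{\eta^2}+\frac{\delta^2}{\eta^3}-\frac{\delta^3}{\eta^3u}.$$
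The tenth moment gives $\mathbb P(u<\eta/2)=O_*(\theta^5)$. Moreover $1/u\le n\le\theta^{-3}$. So the last term has expectation $O_*(\theta^{3/2})$.

We multiply by $r(\eta^\star)^2$ and sum over states. By (2), $(\eta^\star/\eta)^2=1+O_*(\sqrt{e(\eta)})$. Therefore
$$e_n(\pi)=e(\eta)+\frac1n\Big[2\sum_sr(s)\eta(s)m(s)+\langle r,\eta\rangle-\sum_sr(s)-n\langle r,\mathbb E\delta\rangle\Big]+O_*\Big(\theta\sqrt{\theta+e(\eta)}\Big).\tag{8}$$

*Step 3 (the bias term).* We have $\langle\Delta_\pi,\eta\rangle=1-\langle r,\eta\rangle\le e(\eta)$. Since $\Delta_\pi\ge0$, (6) and (7) give
$$\Big|n\langle r,\mathbb E\delta\rangle-\sum_{s\ne\bar s}r(s)\Big|\le D+He(\eta).$$

*Step 4 (removing the weights).* Both marginals of $F$ equal $\eta$, and $r-1=h-Ph-\Delta_\pi$. Hence
$$\sum_s(r(s)-1)\eta(s)m(s)=\sum_{x,y}F(x,y)h(y)\big(m(y)-m(x)\big)-\sum_s\Delta_\pi(s)\eta(s)m(s).$$
The last sum lies in $[0,He(\eta)]$.

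For the first sum, use $m(x)-m(y)\le\mathbb E_y\tau_x$. By (F1),
$$\sum_{x,y}F(x,y)\,\mathbb E_y\tau_x=\sum_x\eta(x)\big(\mathbb E_x\tau_x^+-1\big)=S-1.$$
Under $F$, the difference $m(x)-m(y)$ has mean zero, so its mean absolute value is at most $2(S-1)$. As $|h|\le D/2$, the first sum is at most $(S-1)D$ in absolute value.

Combining Steps 3 and 4 with $0\le r\le D+1$, the bracket in (8) differs from $2K_\pi$ by at most
$$2(S-1)D+2S(D+1)+D+3He(\eta)\le6SD+3He(\eta).$$
After division by $n$, the last term is absorbed in the remainder of (8), because $e(\eta)\le5$. ∎

### B.3 Conclusion of the proof

Under the hypothesis of Thm. 1, Lemmas 1 and 2 apply with $\theta\le n^{-1/3}$. This gives $g_n(\pi)=O_*(n^{-1/3})$. Also $H=O_*(K_\pi)$, so $\theta$ and $e(\eta_\pi)$ are both $O_*(g_n(\pi))$. The first inequality follows.

By (4), near-minimizers of $g_n$ have $g_n=O_*(n^{-1/2})$. Applying the first inequality to them gives the upper bound on $e_n^\star$. In particular, $e_n^\star\le O_*(n^{-1/2})$.

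So the first inequality also applies to any near-minimizer $\pi$ of $e_n$. Since $g_n(\pi)=O_*(n^{-1/3})$, the remainder is at most $g_n(\pi)/2$ for $n\ge n_0$. Hence $g_n(\pi)=O_*(n^{-1/2})$, and
$$e_n(\pi)\ge\big(1-O_*(n^{-1/4})\big)g_n^\star-6SD/n.\qquad∎$$

## Appendix C: Proof of Theorem 2

Constants in this appendix may depend on the instance.

**Upper bounds.** Choose a connected $\lambda'$ in $\Lambda^\star$, $\Lambda^0$ or $\Lambda$, according to whether $\alpha=1$, $2/3$ or $1/2$. If $\alpha=1$, it gives $g_n^\star=O(1/n)$.

Otherwise, consider $(1-t)\lambda^\star+t\lambda'$. By Prop. 1 it has $K=O(1/t)$. By (1), it has $e=O(t^2)$ if $\alpha=2/3$, and $e=O(t)$ if $\alpha=1/2$. Taking $t=n^{\alpha-1}$ gives $g_n^\star=O(n^{-\alpha})$.

**Lower bounds.** By Prop. 1, every cut satisfies
$$K_\lambda\ge\eta_\lambda(U)\,\eta_\lambda(U^c)/\Phi_\lambda(U).$$
Near-minimizers of $g_n$ have $\eta_\lambda\to\eta^\star$ by (2). For them, $K_\lambda=\Omega(1/\Phi_\lambda(U))$.

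If $\alpha=1$, near-minimizers have bounded $K$, so their cut flows are bounded away from zero. Their limit points are thus connected elements of $\Lambda^\star$, where $K$ is continuous. Hence $ng_n^\star\to2\min K_\lambda$, the minimum being over connected $\lambda\in\Lambda^\star$.

If a convex subset of $\Lambda$ has no connected element, then a single cut has zero flow on all of it. Otherwise we could average one element for each cut and obtain a connected element.

We also use Hoffman's bound (Hoffman, 1952). It states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints.

If $\alpha=2/3$, take a cut $U$ with zero flow on $\Lambda^\star$. Hoffman's bound and (2) give
$$\Phi_\lambda(U)=O(\|\eta_\lambda-\eta^\star\|)=O\big(\sqrt{e(\eta_\lambda)}\big).$$
So $g_n\ge e+\Omega(1/(n\sqrt e))=\Omega(n^{-2/3})$.

If $\alpha=1/2$, take a cut with zero flow on $\Lambda^0$. Then
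$$\Phi_\lambda(U)=O(1-\langle r,\eta_\lambda\rangle)=O(e(\eta_\lambda)).$$
So $g_n\ge e+\Omega(1/(ne))=\Omega(n^{-1/2})$.

**The limit.** On connected elements, $e$ and $K$ are rational functions of $\lambda$. Thus $n\mapsto g_n^\star$ is semialgebraic on $(0,\infty)$. A positive semialgebraic function is asymptotic to $cn^q$ for some $c>0$ and rational $q$ (Bochnak et al., 1998). The bounds above force $q=-\alpha$. The claims about $e_n^\star$ now follow from Thm. 1.

**The Kemeny constant of optimal policies.** Let $\alpha<1$ and $e_n(\pi_n)\sim e_n^\star$. By Thm. 1, $g_n(\pi_n)\sim cn^{-\alpha}$. Put $k_n=2K_{\pi_n}/(n\,g_n(\pi_n))\in[0,1]$. For every $t>0$,
$$g^\star_{n/t}\le g_{n/t}(\pi_n)=g_n(\pi_n)\big(1+(t-1)k_n\big).$$
Any limit point $k$ of $(k_n)$ therefore satisfies $t^\alpha\le1+(t-1)k$ for all $t>0$. Equality holds at $t=1$, so comparing derivatives gives $k=\alpha$.

**The null set.** Let $\mathcal G$ be the face of the polytope $\{\eta_\lambda:\lambda\in\Lambda\}$ on which $\langle r,\cdot\rangle$ is maximal. Suppose $\alpha=2/3$, and take a connected $\lambda'\in\Lambda^0$.

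If $\eta^\star$ were in the relative interior of $\mathcal G$, we could write $\eta^\star=t\eta_{\lambda'}+(1-t)\eta_{\lambda''}$ with $t>0$ and $\lambda''\in\Lambda$. This would give a connected element of $\Lambda^\star$. So $\eta^\star$ lies in a face of dimension less than $\dim\mathcal G$.

The vector $\tilde r=S\mathcal L^\star r$ is orthogonal to the directions of $\mathcal G$, so it lies in a subspace of dimension $S-\dim\mathcal G$. Finally, $\sigma^2(s)=\tilde r(s)\eta^\star(s)^2$. Thus $\sigma^2$ belongs to one of finitely many polynomial images of sets of dimension at most $S-1$. ∎

## Appendix D: Proofs of Theorems 3 and 4

### D.1 The convex program

The mixture used for (4) gives the same bound on $\min\bar g_n$. By (2), any $\lambda$ with $e(\eta_\lambda)=O_*(n^{-1/2})$ has $\eta_\lambda/\eta^\star=1+O_*(n^{-1/4})$. This applies both to the solution of (5) and to near-minimizers of $g_n$.

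Using $C\le R$ for the former and $R\le SC$ for the latter, we get
$$g_n(\hat\pi_n)\le\big(1+O_*(n^{-1/4})\big)\min\bar g_n,\qquad\min\bar g_{Sn}\le\big(1+O_*(n^{-1/4})\big)g_n^\star.$$
The first inequality and Thm. 1 prove the first claim of Thm. 3.

For the second claim, apply the first inequality and Thm. 1 at budget $Sn$, and then the second inequality. This gives
$$e_{Sn}(\hat\pi_{Sn})\le\big(1+O_*(n^{-1/4})\big)g_n^\star+6D/n.$$
We conclude with $g_n^\star\le(1+O_*(n^{-1/4}))(e_n^\star+6SD/n)$, which also follows from Thm. 1.

In the reversible case $R=C$, so the same argument works with $n$ in place of $Sn$. ∎

### D.2 The reduction

The following problem is NP-complete (Fortune et al., 1980). Given a digraph and four distinct vertices $a,a',b,b'$, decide whether there are vertex-disjoint paths from $a$ to $a'$ and from $b$ to $b'$.

Delete the arcs entering $a,b$ and those leaving $a',b'$. We may assume that each of the two paths exists separately. Delete every vertex that lies on no walk from $\{a,b\}$ to $\{a',b'\}$. Let $\ell$ be the larger of the number of vertices and a large constant depending on $\kappa$, and put $k=\ell^{\lceil3/\epsilon\rceil}$.

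**The instance.** Take copies $G_1,\dots,G_k$ of the digraph and two new vertices $x,y$. Write $a'_0=b_0=x$ and $a_{k+1}=b'_{k+1}=y$. For $0\le i\le k$, add the *link arcs*
$$a'_i\to a_{i+1},\qquad b'_{i+1}\to b_i.$$
The resulting digraph $G$ is strongly connected. It has $V$ vertices, with $k\le V\le2k\ell$.

Attach to each vertex $v$ a twin $\hat v$, with arcs $v\to\hat v\to v$. The MDP has one deterministic action per arc, so $S=2V$ and $D\le S$. The initial state is arbitrary.

Let $\omega$ be the distribution on the vertices of $G$ with $\omega(x)=\omega(y)=(1-V^{-3})/2$ and equal mass elsewhere. Set
$$\sigma^2(v)=\omega(v)^2,\qquad\sigma^2(\hat v)=3\,\omega(v)^2.$$
All $O_*(1)$ quantities are polynomial in $V$. We take $n$ to be a large enough polynomial in $V$.

Let $\lambda^\star$ put mass $\omega(v)/2$ on each arc between $v$ and $\hat v$. The corresponding reward is $r(v)=1/2$ and $r(\hat v)=3/2$. If $\lambda\in\Lambda$ puts total mass $\phi$ on the arcs of $G$, then the twins have mass $(1-\phi)/2$, so $\langle r,\eta_\lambda\rangle=1-\phi/2$. This verifies first-order optimality of $\lambda^\star$. By (2), it also gives
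$$e(\eta_\lambda)\ge\phi/2.$$

**If disjoint paths exist.** Then $G$ has a simple cycle $\Gamma$ through $x$ and $y$. Let $W$ be a closed walk of length at most $V^2$ through all vertices of $G$. Identify $\Gamma$ and $W$ with their arc counts. With $\rho=(Vn)^{-1/2}$, put
$$\lambda=(1-\phi)\lambda^\star+\rho\Big(\Gamma+\frac W{2V^2}\Big).$$
Here $\phi\le\rho(V+\frac12)\le V^{-3}$ is the mass of the second term. Then $e(\eta_\lambda)\le\phi/(1-\phi)\le2V\rho$.

Suppose that $W$ leaves $v\in\Gamma$ exactly $d_v$ times. When the chain takes an arc of $G$ from $v$, it follows $\Gamma$ except with probability at most $d_v/(2V^2)$. These probabilities sum to at most $1/2$. By (F2), $1/C(x,y)\ge F(x,a_1)/2\ge\rho/2$.

By Prop. 1, $C(v,\hat v)=O_*(1)$, and all commute times are at most $4V^3/\rho+O_*(1)$. The states outside $\{x,\hat x,y,\hat y\}$ have total mass at most $2V^{-3}$. Hence
$$2K\le\frac2\rho+4V^{-3}\cdot\frac{4V^3}\rho+O_*(1)\le\frac{19}\rho.$$
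So $g_n^\star\le21\sqrt{V/n}$, and Thm. 1 gives
$$e_n^\star+12SD/n\le22\sqrt{V/n}.\tag{9}$$

**If disjoint paths do not exist.** Take any irreducible policy. Its flow, restricted to $G$, is a circulation. The two link arcs of index $i$ carry the same flow $f_i>0$.

Let $\psi(v)=\mathbb P_v(\tau_y<\tau_x)$. Since $\psi(\hat v)=\psi(v)$, every vertex $v\ne x,y$ of $G$ satisfies
$$\sum_{w\in G}F(v,w)\big(\psi(w)-\psi(v)\big)=0.\tag{10}$$
Summing (10) over each copy shows that $f_i(\psi(a_{i+1})-\psi(b_i))$ does not depend on $i$. Its value at $i=0$ is given by (F2). Thus
$$f_i\big(\psi(a_{i+1})-\psi(b_i)\big)=1/C(x,y),\qquad0\le i\le k.\tag{11}$$

We claim that $\psi(a_i)\le\psi(b_i)$ for $1\le i\le k$. Suppose instead that $\psi(a_i)>\psi(b_i)$.

Consider the vertices reachable from $a_i$ along positive-flow arcs of $G$ on which $\psi$ does not decrease. This set excludes $x$, since $\psi(a_i)>0$. If it also excluded $y$, then by (10) no positive-flow arc of $G$ would leave the set of its $\psi$-maximizers. That contradicts irreducibility. So there is a path from $a_i$ to $y$ on which $\psi\ge\psi(a_i)$. Symmetrically, there is a path from $b_i$ to $x$ on which $\psi\le\psi(b_i)$.

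These two paths are disjoint. The first must visit $a_i'$. It avoids $b_i$, so it can enter $G_i$ only at $a_i$. It therefore contains a path from $a_i$ to $a_i'$ inside $G_i$. Likewise, the second contains a path from $b_i$ to $b_i'$ inside $G_i$. This contradiction proves the claim.

By the claim, $\sum_{i=0}^k(\psi(a_{i+1})-\psi(b_i))\le\psi(y)-\psi(x)=1$. Combining this with (11), Cauchy–Schwarz and $2\sum_if_i\le\phi$, we get
$$C(x,y)\ge\sum_{i=0}^k\frac1{f_i}\ge\frac{2k^2}\phi.\tag{12}$$

Now let $n'\ge n$. By (2) and (4), near-minimizers of $g_{n'}$ have $\eta(x),\eta(y)\ge1/5$. Hence
$$g_{n'}^\star\ge\inf_{\phi>0}\Big(\frac\phi2+\frac{4k^2}{25n'\phi}\Big)\ge\frac{0.56\,k}{\sqrt{n'}}.$$
By Thm. 1, $e_{n'}^\star\ge k/(2\sqrt{n'})$. We have $k\ge V/(2\ell)$ and $S^{1-\epsilon}\le2V/\ell^3$. So for all $n'\in[n,S^{1-\epsilon}n]$,
$$e_{n'}^\star\ge\sqrt{\ell/32}\,\sqrt{V/n}>22\kappa\sqrt{V/n},\tag{13}$$
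by the choice of $\ell$.

**Conclusion.** Run the assumed algorithm on this instance. Compute $e_{n'}(\pi)$ exactly by dynamic programming over time, current state and one visit count, once for each state. This takes polynomial time. By (9) and (13), the result is at most $22\kappa\sqrt{V/n}$ exactly when the disjoint paths exist. This proves Thm. 4. ∎

**Proof of Cor. 1.** Let $\omega$ be the prescribed distribution. Minimize the convex function $\sum_{v,w}\omega(v)\omega(w)R(v,w)$ over the flows on the digraph with both marginals equal to $\omega$. By Prop. 1, this is an $(S-1)$-approximation.

For hardness, use $G$ and $\omega$ from the reduction, with self-loops in place of twins. If disjoint paths exist, take the flow $\rho(\Gamma+W/(2V^2))$ with $\rho=\omega_{\min}/2$, and put the remaining mass on self-loops. The computation above gives $2K\le36/\omega_{\min}$.

Otherwise, every feasible chain has $f_i\le\omega_{\min}$ for all $i$. The first inequality of (12) then gives $2K\ge2\omega(x)\omega(y)C(x,y)\ge k/(3\omega_{\min})$. The ratio between the two cases is at least $k/108\ge V^{1-\epsilon}\ell^2/216$, which exceeds $V^{1-\epsilon}$ for large $\ell$. ∎
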